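# Cooperative Set Function Optimization Without Knowing the Size of the Team

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the model of Malkomes et al., $n$ identical agents each select at most $k$ elements without communicating, and the team earns the value of the union under a monotone submodular function. The agents are told $n$. We ask what they can achieve when they are not.

For every finitely supported prior on $n$, we determine the best worst-case ratio between the expected reward and the expected optimum. For teams with polynomially many value queries, the threshold is the root $\rho$ of

$$\sum_{i\ge1}U^{-1}\big(\rho\Pr[n\ge i]\big)=1,\qquad U(x)=1-\mathbb E\,e^{-nx}.$$

Independent sampling from a deterministically computed distribution achieves $(1-\varepsilon)\rho$ for any fixed $\varepsilon>0$. Achieving $\rho+\varepsilon$ takes exponentially many queries as $k$ grows. A second equation gives the exact ratio with unlimited queries. For every non-constant finite prior with nondecreasing hazard rate, $\rho$ is strictly above $1-1/e$. When $n$ is known only within a factor $\Lambda$, the best guarantee is $(1+o(1))\ln\ln\Lambda/\ln\Lambda$.

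**Keywords:** Cooperative agents, Submodular maximization, Unknown team size, Query complexity

## 1. INTRODUCTION

We study teams whose members share a goal, cannot communicate, and do not know how many of them there are. Malkomes et al. [11] proposed a model of silent cooperation motivated by foraging insects and underwater vehicles. Their agents know a single fact about the team, its size $n$. In both applications this fact is hard to obtain. A forager cannot count the nestmates that are currently out, and a submerged vehicle cannot tell how much of its fleet is still working.

The size matters to every decision. A small team should concentrate on the best sites, while a large team should spread out to avoid duplicating work. The GREEDY-SAMPLING algorithm of [11] has each agent draw $k$ times from the first $nk$ elements of the greedy order. For monotone submodular rewards it earns a $(1-1/e)^2\approx0.40$ fraction of the optimum. If $n$ is known only within a factor $\Lambda$, then every fixed guess for $n$ lets this fraction fall to $\Lambda^{-1/2}$ or below (Section 5.2).

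A team therefore faces three sources of loss: its members collide, it may plan for the wrong size, and submodular maximization is computationally hard. We determine their combined cost exactly.

**Contributions:** Throughout, the reward is monotone and submodular, and priors on $n$ have finite support. The benchmark is the best selection for the realized team size.

- For every prior we find the optimal ratio $\sigma$ with unlimited queries (Theorem 1) and the threshold $\rho$ with polynomially many queries (Theorems 2 and 3). Each is the root of one scalar equation.
- The hardness of exceeding $\rho$ also applies to a central planner who instructs each agent in advance, provided the agents who take part form a uniformly random subset. In this worst-case sense, advance coordination gains nothing.
- If the prior has nondecreasing hazard rate, then $\rho\ge1-1/e$, with equality only when $n$ is constant (Theorem 4). This covers uniform priors and identical, independent agent failures.
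- If only a range with ratio $\Lambda$ is known, the best guarantee that holds for every size in the range is $(1+o(1))\ln\ln\Lambda/\ln\Lambda$ (Theorem 5).

## 2. RELATED WORK

To our knowledge, the problem of [11] has not been studied with an uncertain team size. For known $n$, Collet and Korman [4] find the best symmetric strategy when rewards are modular and each agent picks one site. Korman and Rodeh [10] study uncoordinated search by a known number of agents. Feinerman et al. [7] do consider agents who do not know their number, and show that this costs slightly more than a logarithmic factor. Their objective is the time needed to find one target in the plane.

The closest work in submodular optimization is the budget-smoothed analysis of Rubinstein and Zhao [15]. They show that a random cardinality bound can raise the worst-case ratio above $1-1/e$, that greedy is optimal for every budget distribution, and that its ratio is the value of a non-convex program. Their algorithm is centralized and is given the realized budget, and they measure the expected ratio rather than the ratio of expectations. A centralized algorithm can serve all budgets with prefixes of one ordering. Independent agents cannot, and our algorithms depend on the prior. Like [15], we build a hard instance as a weighted sum of disjoint copies of a classical one [12, 13, 16]. Hazard-rate conditions have been used for prophet inequalities with random horizons [1].

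Our efficient algorithm descends from continuous greedy [3, 8] and uses the Poisson form of independent sampling, as in [5]. To make it deterministic we use an idea of Buchbinder and Feldman [2]: keep or discard a few greedy blocks as wholes, which gives a lower bound on the value of independent sampling. For known $n$, the constant $1-1/e$ can be assembled from these tools, and we do not claim that case as new. Our additions are an objective that reweights the possible team sizes as the algorithm runs, and the schedule that makes it optimal for every prior.

## 3. PROBLEM DESCRIPTION

Let $\mathcal V$ be an ordered ground set of $m$ elements. Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ be monotone and submodular, accessed through a value oracle and normalized so that $f(\emptyset)=0$. Write $f(B\mid A)=f(A\cup B)-f(A)$.

After $f$ is fixed, the team size $n$ is drawn from a known prior on the positive integers, whose largest possible value is $R$. The agents do not observe $n$. Agent $j$ selects a set $S_j$ with $|S_j|\le k$, and the team earns $f(S_1\cup\dots\cup S_n)$. Define

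$$G_i=\Pr[n\ge i],\qquad \mathrm{OPT}_i=\max_{|S|\le ik}f(S),\qquad D_i=\mathrm{OPT}_i-\mathrm{OPT}_{i-1}\ge0 .$$

Our benchmark is

$$\mathbb E\,\mathrm{OPT}_n=\sum_{i=1}^R G_iD_i. \tag{1}$$

**Agent Strategies:** A *strategy* is a randomized algorithm that returns a set of size at most $k$. Every agent runs the same strategy with its own coins. A strategy has *ratio* $\alpha$ if its expected reward is at least $\alpha\,\mathbb E\,\mathrm{OPT}_n$ for all $\mathcal V$, $k$ and $f$.

Our efficient strategies have the restricted form used in [11]. Each agent computes the same vector $\pi\ge0$ with $\sum_v\pi_v\le1$ and draws from it $k$ times independently. Any leftover probability selects nothing. Our impossibility results apply to all strategies.

**Two Constants:** Define

$$W(p)=1-\mathbb E(1-p)^n,\qquad U(x)=1-\mathbb E\,e^{-nx}.$$

These are increasing concave bijections $[0,1]\to[0,1]$ and $[0,\infty)\to[0,1)$, respectively. By continuity and monotonicity, there are unique $\sigma\in(0,1]$ and $\rho\in(0,1)$ such that

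$$\sum_{i=1}^R W^{-1}(\sigma G_i)=1,\qquad \sum_{i=1}^R U^{-1}(\rho G_i)=1. \tag{2}$$

We write $p_i=W^{-1}(\sigma G_i)$ and $x_i=U^{-1}(\rho G_i)$. Both sequences are positive and nonincreasing, and both sum to one.

To interpret (2), note that the benchmark collects the increment $D_i$ with probability $G_i$. If every agent pursues that increment with probability $p_i$, the team collects it with probability $W(p_i)$. The first equation divides one unit of effort so that $W(p_i)/G_i$ is the same for all $i$.

We use two standard facts [6, 11, 14]. As in [11], GREEDY$(\mathcal V,g,b)$ adds an element of largest marginal $g$-value $b$ times. It breaks ties by the order on $\mathcal V$ and stops early if $\mathcal V$ is exhausted.

**LEMMA 1.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$.*

*(a) If a random set $X$ contains each element of $B$ with probability at least $q$, then $\mathbb E\,g(X)\ge q\,g(B)$.*

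*(b) If $B$ is the output of* GREEDY$(\mathcal V,g,b)$ *and $|O|\le K$, then $g(B)\ge\frac bK\big(1-\frac{b-1}{2K}\big)g(O)$.*

**Proof of [Lemma 1]** For (a), order $B$ and weight each element by its marginal value given its predecessors. The weights are nonnegative and sum to $g(B)$, and $g(X)$ is at least the weight of $X\cap B$. For (b), combine the greedy bound $g(B)\ge(1-(1-1/K)^b)g(O)$ of [14] with $1-(1-s)^b\ge bs-\binom b2s^2$ for $s\in[0,1]$. □

## 4. ALGORITHMS

We first solve the problem with unlimited queries. We then give a query-efficient algorithm and prove that its ratio cannot be improved.

### 4.1 Sampling a guess of the team size

For each $c\le R$, fix a set $O_c$ attaining $\mathrm{OPT}_c$ and split it into $c$ parts of size at most $k$, allowing empty parts. Put $p_{R+1}=0$.

In GUESS-SAMPLING, an agent guesses the size $c$ with probability $c(p_c-p_{c+1})$ and returns a uniformly random part of $O_c$. The guessing probabilities sum to $\sum_ip_i=1$, and they do not depend on $f$.

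**THEOREM 1.** *For every finitely supported prior,* GUESS-SAMPLING *has ratio $\sigma$. For every $k$ there is a nonzero modular function on which no strategy earns more than $\sigma\,\mathbb E\,\mathrm{OPT}_n$.*

**Proof of [Theorem 1]** Condition on $n$ and on the guesses, and number the agents so that $c_1\le\dots\le c_n$. Let $u_j$ be the expected value of the union of the first $j$ sets. Apply Lemma 1(a) to $f(\cdot\mid A)$, where $A$ is the union of the first $j-1$ sets. Since $f(O_c\mid A)\ge\mathrm{OPT}_c-f(A)$,

$$u_j\ge\Big(1-\frac1{c_j}\Big)u_{j-1}+\frac1{c_j}\mathrm{OPT}_{c_j}.$$

For the analysis, mark agent $j$ independently with probability $1/c_j$. Let $M_j$ be the largest guess of a marked agent among the first $j$, or $0$ if there is none. Because the guesses are sorted, $\mathbb E\,\mathrm{OPT}_{M_j}$ satisfies the same recursion with equality. Hence

$$u_n\ge\mathbb E\,\mathrm{OPT}_{M_n}=\sum_iD_i\Pr[M_n\ge i].$$

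Now remove the conditioning. Each agent, independently, is marked and guesses at least $i$ with probability $\sum_{c\ge i}(p_c-p_{c+1})=p_i$. The expected reward is therefore at least $\sum_iD_iW(p_i)$, which equals $\sigma\,\mathbb E\,\mathrm{OPT}_n$ by (1).

For the converse, note that $W'(p_i)>0$. Indeed, $p_i<1$ if $R\ge2$, and $W(p)=p$ if $R=1$. Take $R$ classes of $k$ elements each, and give every element of class $i$ the weight $w_i=1/W'(p_i)$. Taking the first $n$ classes shows that $\mathbb E\,\mathrm{OPT}_n\ge k\sum_iw_iG_i$.

Suppose a strategy selects element $v$ with probability $y_v$, so that $\sum_vy_v\le k$. By concavity, an element $v$ of class $i$ contributes

$$w_iW(y_v)\le w_iW(p_i)+y_v-p_i$$

to the expected reward. The terms $y_v-p_i$ sum to at most zero, so the expected reward is at most $\sigma k\sum_iw_iG_i$. □

### 4.2 Discounting large teams

Replacing each $O_c$ by a greedy set would cost another factor $1-1/e$ in this analysis. We avoid that product by building $\pi$ from small greedy blocks, each chosen in response to the earlier ones. When a block is chosen, team size $n$ is discounted by a factor $e^{-nh}$, and $h$ decreases towards zero over the run. Early blocks thus serve small teams, and later blocks fill the gaps left for large teams.

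Fix $\varepsilon\in(0,1)$ and let $\delta=\varepsilon/3$. Put $h_t=x_1(1+\delta^2)^{-t}$, and let $T$ be the first index with $h_T\le\delta/(4R^3)$. For $1\le t\le T$ define

$$\Delta_t=h_{t-1}-h_t,\qquad c_t=\big|\{i:x_i\ge h_{t-1}\}\big|,$$

$$b_t=\lceil\delta c_tk\rceil,\qquad \beta_t=\frac{b_t}{c_tk},\qquad r_t=\frac{\Delta_t}{\beta_t},\qquad q_t(n)=1-e^{-nr_t}.$$

Here $c_t\ge1$ is the team size against which step $t$ competes, $b_t$ is the size of its block, and $r_t$ is the block's sampling rate. Since $\Delta_t=\delta^2h_t$ and $\delta\le\beta_t\le1$, we have $r_t\le\delta h_t$.

Given blocks $B_1,\dots,B_t$, let $A_t(n)$ be the random union that includes each whole block $B_s$ independently with probability $q_s(n)$. Let $A_0(n)=\emptyset$. The DISCOUNTED-SAMPLING strategy is as follows.

1. For $t=1,\dots,T$, let $B_t$ be the output of GREEDY$(\mathcal V,g_t,b_t)$, where
$$g_t(B)=\mathbb E\Big[e^{-nh_t}\,q_t(n)\,f\big(B\mid A_{t-1}(n)\big)\Big].$$
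The expectation is over $n$ and $A_{t-1}(n)$, and is computed exactly by enumeration.
2. Set $\pi_v=\frac1k\sum_{t:\,v\in B_t}r_t$, and draw $k$ times from $\pi$.

The vector $\pi$ is feasible because

$$\sum_v\pi_v\le\sum_t\frac{r_tb_t}{k}=\sum_tc_t\Delta_t=\sum_i\ \sum_{t:\,h_{t-1}\le x_i}\Delta_t\le\sum_ix_i=1.$$

Its computation is deterministic, so the agents agree on it without shared coins.

**THEOREM 2.** *For every finitely supported prior and every $\varepsilon\in(0,1)$,* DISCOUNTED-SAMPLING *has ratio $(1-\varepsilon)\rho$. It makes $mk\,(2R/\varepsilon)^{O(1/\varepsilon^2)}$ value queries.*

**Proof of [Theorem 2]** We have $T=O(\varepsilon^{-2}\log(2R/\varepsilon))$. Each step evaluates $g_t$ on $O(mkR)$ sets, and one evaluation takes at most $2^T$ queries. This gives the query bound.

*The team earns at least $\mathbb E f(A_T(n))$.* Fix $n$. The expected value of $j$ independent draws from $\pi$ is concave in $j$, because the expected marginal value of a fresh draw cannot increase. By Jensen's inequality, replacing the team's $nk$ draws by a Poisson number of draws with mean $nk$ cannot raise the expected reward.

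After this replacement, elements appear independently, and $v$ is missed with probability

$$e^{-nk\pi_v}=\prod_{t:\,v\in B_t}\big(1-q_t(n)\big).$$

The selected set therefore has the law of $X_1\cup\dots\cup X_T$, where the $X_t$ are independent and $X_t$ keeps each element of $B_t$ independently with probability $q_t(n)$. Condition on all these sets except $X_t$. By Lemma 1(a), the expected value cannot rise if we replace $X_t$ by a set that equals $B_t$ with probability $q_t(n)$ and is empty otherwise. Doing this for each $t$ in turn yields $A_T(n)$.

*The gain in one step.* We now omit the argument $n$ from $A_t$ and $q_t$, and take expectations over $n$ as well. Define the potential

$$\Phi_t=\mathbb E\big[e^{-nh_t}f(A_t)\big].$$

Then $\Phi_0=0$, and the team earns at least $\Phi_T$. The definitions give

$$\Phi_t-\Phi_{t-1}=g_t(B_t)+\mathbb E\Big[e^{-nh_t}\big(1-e^{-n\Delta_t}\big)f(A_{t-1})\Big]. \tag{3}$$

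The function $g_t$ is normalized, monotone and submodular. Apply Lemma 1(b) with $O=O_{c_t}$ and $K=c_tk$. Since $b_t-1<\delta K$,

$$g_t(B_t)\ge(1-\delta)\beta_t\,\mathbb E\Big[e^{-nh_t}q_t\big(\mathrm{OPT}_{c_t}-f(A_{t-1})\big)\Big]. \tag{4}$$

Concavity gives $1-e^{-n\Delta_t}=1-e^{-\beta_tnr_t}\ge\beta_tq_t$. So when we substitute (4) into (3), the coefficient of $f(A_{t-1})$ is nonnegative for every $n$, and we may drop that term. Writing $U_t=U((1+\delta)h_t)$, we obtain

$$\begin{aligned}
\Phi_t-\Phi_{t-1}
&\ge(1-\delta)\,\mathrm{OPT}_{c_t}\,\beta_t\big(U(h_t+r_t)-U(h_t)\big)&&[\text{Definition of }U]\\
&\ge(1-\delta)\,\mathrm{OPT}_{c_t}\,\Delta_t\,U'\big((1+\delta)h_t\big)&&[\text{Concavity},\ r_t\le\delta h_t]\\
&\ge\frac{1-\delta}{1+\delta}\,\mathrm{OPT}_{c_t}\,(U_{t-1}-U_t).&&[\text{Concavity}]
\end{aligned}$$

*Summing the steps.* Since the $x_i$ are nonincreasing, $\mathrm{OPT}_{c_t}=\sum_{i:\,x_i\ge h_{t-1}}D_i$. We claim that the coefficient of $D_i$ in $\sum_t\mathrm{OPT}_{c_t}(U_{t-1}-U_t)$ is at least $U(x_i)-U_T$.

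If $x_i<h_T$, the coefficient is zero and the claim is immediate. Otherwise let $s$ be the first index with $h_s\le x_i$. The coefficient telescopes to $U_s-U_T$, and $(1+\delta)h_s\ge x_i$, which proves the claim. Using $U(x_i)=\rho G_i$ and (1),

$$\Phi_T\ge\frac{1-\delta}{1+\delta}\Big(\rho\,\mathbb E\,\mathrm{OPT}_n-U_T\,\mathrm{OPT}_R\Big).$$

It remains to bound the last term. We have $U_T\le2Rh_T$ and $\mathrm{OPT}_R\le R\,\mathrm{OPT}_1$. Also $x_1\ge1/R$, so $\rho=U(x_1)\ge1-e^{-1/R}\ge1/(2R)$. Thus

$$U_T\,\mathrm{OPT}_R\le\frac{\delta}{2R}\,\mathrm{OPT}_1\le\delta\rho\,\mathbb E\,\mathrm{OPT}_n.$$

The theorem follows because $(1-\delta)^2/(1+\delta)\ge1-3\delta=1-\varepsilon$. □

### 4.3 Ruling out a better ratio

We prove hardness in a model that permits advance coordination. A *planner* is a randomized algorithm that queries $f$ and outputs sets $S_1,\dots,S_R$, each of size at most $k$. Then $n$ is drawn, and the reward is the value of the union of $n$ of these sets, chosen uniformly without replacement. A planner with $RQ$ queries can simulate any strategy with $Q$ queries, even if the agents share coins.

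**THEOREM 3.** *For every finitely supported prior and every $\varepsilon>0$, there are constants $C,\gamma>0$ such that the following holds for all sufficiently large $k$. For every planner making at most $e^{\gamma k}$ queries, there is a monotone submodular function on $Ck$ elements on which its expected reward is less than $(\rho+\varepsilon)\,\mathbb E\,\mathrm{OPT}_n$.*

**Proof of [Theorem 3]** Choose $\eta\in(0,1/2)$ with $\rho/(1-\eta)<\rho+\varepsilon$. Put $L=\ln(1/\eta)$ and $\gamma=\eta^2/4$. The ground set consists of disjoint classes $\mathcal V_1,\dots,\mathcal V_R$, each of size $\lceil2L/\eta\rceil k$. In each class, choose a hidden $k$-element set $H_i$ uniformly at random.

Let $\varphi(a)=e^{-a}$ on $[0,\eta]$, and extend it along its tangent by $\varphi(a)=e^{-\eta}(1+\eta-a)$ on $[\eta,1]$. Then $\varphi$ is positive, decreasing and convex. It satisfies $\varphi(a)\le e^{-a}$ and $\varphi(1)\le\eta$. Define

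$$f_i(S)=\min\Big\{1-\eta,\ 1-\varphi\big(|S\cap H_i|/k\big)\,e^{-|S\cap(\mathcal V_i\setminus H_i)|/k}\Big\},$$

$$\bar f_i(S)=\min\Big\{1-\eta,\ 1-e^{-|S\cap\mathcal V_i|/k}\Big\}.$$

Before truncation, every marginal value of $f_i$ is a decrement of one factor multiplied by the other factor. Both quantities are nonnegative and nonincreasing in $S$. Truncation preserves monotonicity and submodularity, so $f_i$ has both properties. The same holds for $\bar f_i$.

Let $w_i=1/U'(x_i)$, and set $f=\sum_iw_if_i$ and $\bar f=\sum_iw_i\bar f_i$. Since $f_i(H_i)=1-\eta$, the set $H_1\cup\dots\cup H_n$ shows that

$$\mathbb E\,\mathrm{OPT}_n\ge(1-\eta)\sum_iw_iG_i \tag{5}$$

for every choice of the hidden sets.

*The planner cannot distinguish $f$ from $\bar f$.* Fix a set $S$. If $|S\cap\mathcal V_i|\ge Lk$, then $f_i(S)=\bar f_i(S)=1-\eta$. Otherwise the two values can differ only if $|S\cap H_i|>\eta k$. This count comes from $k$ samples without replacement and has mean at most $\eta k/2$. By Hoeffding's inequality [9], it exceeds its mean by $sk$ with probability at most $e^{-2s^2k}$. Hence

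$$\Pr[f(S)\ne\bar f(S)]\le Re^{-\eta^2k/2}.$$

Run the planner on $\bar f$, counting the evaluation of the final union as one more query. The sets queried in this run are independent of the hidden sets. Except with probability $(e^{\gamma k}+1)Re^{-\eta^2k/2}=o(1)$, the run on $f$ with the same randomness is therefore identical. Rewards are bounded by $\sum_iw_i$, which does not depend on $k$. So the two expected rewards differ by $o(1)$.

*The reward on $\bar f$ is small.* In the run on $\bar f$, let

$$y_i=\frac1{Rk}\sum_{j=1}^R\mathbb E\,|S_j\cap\mathcal V_i|,$$

so that $\sum_iy_i\le1$. Given $n$, the union contains at most $nky_i$ elements of $\mathcal V_i$ in expectation. By Jensen's inequality and then concavity of $U$, the expected reward is at most

$$\sum_iw_iU(y_i)\le\sum_i\big(w_iU(x_i)+y_i-x_i\big)\le\rho\sum_iw_iG_i.$$

Together with (5), this shows that some choice of the hidden sets gives a ratio of at most $\rho/(1-\eta)+o(1)$. □

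For a team that is certain to be large, the limit on queries costs almost nothing.

**COROLLARY 1.** *If $n\ge n_0$ with probability one, then $(1-1/n_0)\,\sigma\le\rho\le\sigma$.*

**Proof of [Corollary 1]** We have $U^{-1}(y)=-\ln(1-W^{-1}(y))\ge W^{-1}(y)$, so $\rho\le\sigma$. For the other bound, assume $n_0\ge2$ and put $\theta=1-1/n_0$. Since $p_1=\dots=p_{n_0}$, every $p_i$ is at most $1/n_0$. Convexity of $U^{-1}$ gives

$$U^{-1}(\theta\sigma G_i)\le-\theta\ln(1-p_i)\le\frac{\theta p_i}{1-p_i}\le p_i.$$

These terms sum to at most one, so $\theta\sigma\le\rho$. □

## 5. DEMONSTRATIONS

For constant $n$, equation (2) gives the familiar values $\sigma=1-(1-1/n)^n$ and $\rho=1-1/e$. If the team is equally likely to have one or two members, it gives $\sigma=2\sqrt{41}-12\approx0.806$ and $\rho\approx0.645$. We now analyze two broad kinds of uncertainty.

### 5.1 Unreliable fleets

A prior has *nondecreasing hazard rate* if $G_{i+1}/G_i$ is nonincreasing for $1\le i\le R$, where $G_{R+1}=0$. Every finite log-concave distribution has this property. One example is the uniform distribution on an interval. Another is the number of vehicles that survive identical, independent failures, conditioned on at least one surviving.

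**THEOREM 4.** *If a finitely supported prior has nondecreasing hazard rate, then $\rho\ge1-1/e$. Equality holds if and only if $n$ is constant.*

**Proof of [Theorem 4]** We show that for every $y\in(0,1)$,

$$\sum_{i=1}^RU^{-1}(yG_i)\le-\ln(1-y), \tag{6}$$

with strict inequality unless $n$ is constant. Taking $y=\rho$ then proves the theorem. If $n$ is constant, each term equals $-\ln(1-y)/R$, so equality holds. In particular, (6) holds for $R=1$.

We proceed by induction on $R$. Let $R\ge2$, and let $\tilde n$ have the law of $n-1$ conditioned on $n\ge2$. Its tail probabilities are $\tilde G_i=G_{i+1}/G_2$, so it also has nondecreasing hazard rate. With $\tilde U(x)=1-\mathbb E\,e^{-\tilde nx}$, we have

$$1-U(x)=e^{-x}\big(1-G_2\tilde U(x)\big). \tag{7}$$

The identity $1-z^n=(1-z)\sum_{i=1}^nz^{i-1}$, applied at $z=e^{-x}$, gives for $x>0$

$$\kappa(x):=\frac{G_2\tilde U(x)}{U(x)}=\frac{\sum_{i=1}^RG_{i+1}e^{-ix}}{\sum_{i=1}^RG_ie^{-ix}}.$$

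Thus $\kappa(x)$ is the mean of $G_{i+1}/G_i$ when $i$ is drawn with probability proportional to $G_ie^{-ix}$. Its derivative is minus the covariance of $i$ and $G_{i+1}/G_i$ under this law. The ratios $G_{i+1}/G_i$ are nonincreasing, positive at $i=1$, and zero at $i=R$. So the covariance is negative, and $\kappa$ is strictly increasing.

Let $\xi_i=U^{-1}(yG_i)$, and put $\tilde y=G_2\tilde U(\xi_1)=\kappa(\xi_1)y$, which lies in $(0,1)$. For $i\ge2$ we have $\xi_i\le\xi_1$, and therefore

$$\tilde U(\xi_i)=\frac{\kappa(\xi_i)\,yG_i}{G_2}\le\tilde y\,\tilde G_{i-1}. \tag{8}$$

It follows that

$$\begin{aligned}
\sum_{i=1}^R\xi_i&\le\xi_1+\sum_{i=1}^{R-1}\tilde U^{-1}(\tilde y\,\tilde G_i)&&[\text{By (8)}]\\
&\le\xi_1-\ln(1-\tilde y)&&[\text{Induction}]\\
&=-\ln(1-y).&&[\text{By (7) at }x=\xi_1]
\end{aligned}$$

If $n$ is not constant, then $G_R<1$ and $\xi_R<\xi_1$, so (8) is strict for $i=R$. □

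For any such non-constant prior and small enough $\varepsilon$, DISCOUNTED-SAMPLING therefore has a ratio strictly above $1-1/e$. This does not mean that ignorance raises the reward on a given function. As in [15], the function is fixed before $n$ is drawn, so it cannot be tailored to one budget. Theorem 4 shows that this advantage outweighs the cost of planning for the wrong size.

The two effects balance exactly at constant hazard rate. If we read (2) with $R=\infty$ and $G_i=s^{i-1}$ for some $s\in(0,1)$, then

$$U^{-1}(yG_i)=\ln\frac{1-ys^i}{1-ys^{i-1}}.$$

The sum telescopes to $-\ln(1-y)$, and the root is again $1-1/e$.

### 5.2 Colonies of unknown scale

Now suppose that the agents know only integer bounds $n_{\min}\le n\le n_{\max}$, and want a guarantee for every $n$ in this range. Let $\Lambda=n_{\max}/n_{\min}$.

Running GREEDY-SAMPLING with one guess $c$ does poorly on a large ground set. If $f$ counts the selected members of a fixed set of $n_{\min}k$ elements, the ratio at $n=n_{\min}$ is at most $n_{\min}/c$. If $f(S)=|S|$, the ratio at $n=n_{\max}$ is at most $c/n_{\max}$. One of these is at most $\Lambda^{-1/2}$.

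Dividing the effort among all powers of two gives a ratio of order $1/\ln\Lambda$. It is better to use fewer scales and space them further apart.

**THEOREM 5.** *Let $\Lambda\to\infty$, with $o(1)$ terms depending only on $\Lambda$.*

*(a) There is a strategy, using one run of* GREEDY, *whose expected reward is at least $(1-o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}\mathrm{OPT}_n$ for every monotone submodular $f$, every $k$, and every $n$ in the range.*

*(b) Some prior on the range has $\sigma\le(1+o(1))\frac{\ln\ln\Lambda}{\ln\Lambda}$. Hence, for every $k$, part (a) is asymptotically optimal even for modular rewards and unlimited queries.*

**Proof of [Theorem 5]** Put $M=\ln\Lambda/\ln\ln\Lambda$ and $\gamma=1/\ln\ln\Lambda$, and assume $\Lambda$ is large.

(a) Let $s=\gamma^2M$ and $J=\lceil\ln\Lambda/\ln s\rceil$. Then $M\le J\le(1+o(1))M$. For $0\le j<J$, let $P_j$ be the output of GREEDY$(\mathcal V,f,L_j)$, where $L_j=\lceil\gamma n_{\min}ks^j\rceil$. These sets are prefixes of a single greedy run. Each agent samples from

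$$\pi_v=\sum_{j:\,v\in P_j}\frac1{JL_j}.$$

Fix $n$ and put $N=nk$. Choose $j<J$ with $n_{\min}s^j\le n\le n_{\min}s^{j+1}$. Then

$$L_j-1<\gamma N,\qquad L_j\ge\frac{\gamma N}{s}\ge\frac N{\gamma J}.$$

The first inequality and Lemma 1(b) give $f(P_j)\ge(1-\gamma/2)\frac{L_j}N\mathrm{OPT}_n$. By the second, each element of $P_j$ is selected with probability at least

$$1-e^{-N/(JL_j)}\ge\Big(1-\frac\gamma2\Big)\frac N{JL_j}.$$

Lemma 1(a) now gives an expected reward of at least $(1-\gamma)\mathrm{OPT}_n/J$.

(b) This time let $s=\lceil M/\gamma^2\rceil$ and $J=\lfloor\ln\Lambda/\ln s\rfloor$, so that $J=(1-o(1))M$. Put $\theta=\gamma/M$, so that $\theta s\ge1/\gamma$. Define $n_0=0$ and $n_j=n_{\min}s^j$ for $1\le j\le J$. Consider the prior on $n_1,\dots,n_J$ with $\Pr[n\ge n_j]=\theta^{j-1}$. For each $j$,

$$W(p)\le\mathbb E\min\{np,1\}\le p\sum_{l=1}^j\theta^{l-1}n_l+\theta^j\le\theta^{j-1}\Big(\frac{pn_j}{1-\gamma}+\theta\Big).$$

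If $\sigma\le\theta$ we are done, so assume otherwise. For $n_{j-1}<i\le n_j$ we have $W(p_i)=\sigma\theta^{j-1}$, and hence $p_i\ge(1-\gamma)(\sigma-\theta)/n_j$. There are at least $(1-\gamma)n_j$ such indices $i$. Summing over $j$ gives

$$1=\sum_ip_i\ge J(1-\gamma)^2(\sigma-\theta),$$

so $\sigma\le(1+o(1))/M$. On the modular function that Theorem 1 provides for this prior, every strategy earns at most $\sigma\,\mathrm{OPT}_n$ for some $n$ in the range. □

Part (a) needs monotonicity, which the foraging reward simulated in [11] lacks. Take $k=n_{\min}=1$ and a ground set of $\Lambda+1$ elements, one of which is special. Let $f(S)=\sqrt\Lambda$ if $S$ contains the special element, and $f(S)=|S|$ otherwise. This function is nonnegative and submodular. If an agent picks the special element with probability at most $\Lambda^{-1/2}$, a lone agent earns at most $2$ against an optimum of $\sqrt\Lambda$. Otherwise a team of $\Lambda$ agents earns at most $\sqrt\Lambda+\Lambda e^{-\sqrt\Lambda}$ against an optimum of $\Lambda$. Every guarantee for this function is therefore $O(\Lambda^{-1/2})$.

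## 6. CONCLUSION

For monotone submodular rewards, we determined how well silent, identical agents can cooperate under any finitely supported prior on their number. The best ratio is $\sigma$ with unlimited queries, and the threshold is $\rho$ with polynomially many. A prior with nondecreasing hazard rate keeps this threshold at or above $1-1/e$. Knowing only a range with ratio $\Lambda$ costs a factor of $(1+o(1))\ln\Lambda/\ln\ln\Lambda$.

We leave two questions open. One is whether $(1-\varepsilon)\rho$ can be reached without shared coins using a number of queries that is also polynomial in $1/\varepsilon$. The other is to find the supremum of $\rho$ over all priors.
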